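# Capacity Requirements of Delayed Scheduling for Stationary Flows of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deferring delay-tolerant flows lowers the capacity that a cellular network needs. However, a scheduler seldom knows the size of a flow before the flow ends. In this paper, we study how much capacity an online scheduler then needs. We consider $J$ base stations with arbitrary coverage regions and capacities, and stationary flows with known deadlines and constant, station-dependent bit-rates. We assume that the traffic can be served offline, and that each flow can afford to wait for a fixed fraction of its time window. We show that $\Theta(\log J)$ times the offline capacity is necessary and sufficient to meet every deadline. We then show that tolerating rare drops reduces this factor exponentially. A randomized scheduler with factor $O((\log\log(J/\beta))^2)$ drops each flow with probability at most $\beta$, and a factor of $\Omega(\min\{\log J,\log\log(1/\beta)\})$ is necessary for this guarantee. Neither scheduler uses historical data, and the upper bounds do not depend on the number of flows, their sizes, or their window lengths.

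## I. Introduction

Cellular networks are provisioned for peak load, although much of their traffic could wait. Azimi et al. [1] proposed to give each flow a deadline, and to move flows both in time and among the base stations (BSes) that cover them. They computed offline capacity requirements by linear programming, and found large savings on traces from a commercial network.

**Unknown Sizes.** The algorithms of [1] need the size of each flow when it arrives. Their online algorithms, for example, rank flows by allowable delay, which is computed from the remaining size. The authors single out the removal of this assumption as an open problem.

With one BS and enough slack, sizes are not needed, since one can serve the earliest deadlines first. Overlapping coverage changes the problem. A BS should favor the flows whose other covering BSes are overloaded, and without sizes the scheduler cannot see which BSes those are.

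**Model.** We use the model of [1] with stationary flows and with bit-rates that do not change over time. The size of a flow is revealed only when its last bit is sent. We assume that every flow could wait for an $\varepsilon$ fraction of its window and still finish at any covering BS. The online scheduler receives additional channels, but the channels are no faster and the deadlines no later.

**Problems Addressed.** For fixed $\varepsilon$, and traffic that can be served offline, we address two problems.

- Find the extra capacity needed to meet *every* deadline. We show that the factor is $\Theta(\log J)$ for $J$ BSes.
- Find the extra capacity needed if each flow may be dropped with a small probability $\beta$. We give upper and lower bounds that are within a square of each other for $\beta\le 1/J$. For example, at $\beta=J^{-100}$ the factor is between $\Omega(\log\log J)$ and $O((\log\log J)^2)$.

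## II. Model, Problem Formulation, and Related Work

### A. Model

**Network and Flows.** There are $J\ge2$ BSes, and BS $j$ has an integer capacity of $k_j\ge1$ channels. An instance is a finite set of flows. Flow $i$ has a window $W_i=[a_i,d_i)\subset[0,\infty)$ and a size of $s_i$ bits. One channel of BS $j$ serves it at rate $\alpha_{ij}$, which is positive exactly when $j$ covers $i$.

A flow uses at most one channel at a time. Preemption and hand-offs are free. A flow that does not receive all its bits within its window is *dropped*.

**Completely-Servable Instances.** As in [1], an instance is *completely-servable* if some offline schedule with capacities $k_j$ drops no flow. We fix one such *reference schedule* for the analysis. Let $y_{ij}(t)$ be 1 if it serves $i$ at $j$ at time $t$, and 0 otherwise. Then
$$\sum_i y_{ij}(t)\le k_j,\qquad \int_{W_i}\sum_j\alpha_{ij}y_{ij}(t)\,dt=s_i .$$

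**Slack.** Let $\alpha_i$ be the smallest rate of flow $i$ over its covering BSes. An instance has *slack* $\varepsilon\in(0,1)$ if
$$s_i\le(1-\varepsilon)\,\alpha_i|W_i|\quad\text{for all } i .$$
In the terms of [1], the allowable delay of each flow on arrival is at least $\varepsilon|W_i|$. Theorem 3 shows that some slack is needed.

**Size-Oblivious Schedulers.** A *size-oblivious* scheduler knows $\varepsilon$ and the capacities $k_j$. It learns $d_i$ and the rates $\alpha_{ij}$ at time $a_i$, and it learns $s_i$ when flow $i$ finishes. It has *capacity factor* $\sigma$ if it uses at most $\sigma k_j$ channels at each BS $j$.

**Frames.** A *frame* is a dyadic interval $[c2^g,(c+1)2^g)$, where $c\ge0$ and $g$ are integers. Any two frames are disjoint or nested. We write $3D$ for the interval with the same center as $D$ and three times its length. The symbol $\log$ denotes the logarithm to base 2.

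### B. Problem Formulations and Contributions

Both problems concern completely-servable instances with slack $\varepsilon$.

1. **Scheduling with No Drops (SND).** Design a size-oblivious scheduler with the smallest capacity factor that never drops a flow.

   In Section III, we give a deterministic scheduler with factor $O(\varepsilon^{-1}\log(J/\varepsilon))$. In Section IV, we prove a lower bound of $(\ln J)/(5\varepsilon)$. The bounds match up to an absolute constant whenever $\varepsilon\ge1/J$. The same method meets all deadlines on $J$ unrelated machines with speed $O(\log J)$, without sizes and without slack.

2. **Scheduling with Rare Drops (SRD).** Given $\beta\in(0,1/2]$, design a randomized size-oblivious scheduler with the smallest capacity factor such that, on every instance fixed in advance, each flow is dropped with probability at most $\beta$.

   For fixed $\varepsilon$, Section V achieves the factor $O((\log\log(J/\beta))^2)$. Section IV proves the lower bound $\Omega(\min\{\log J,\log\log(1/\beta)\})$.

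### C. Related Work

**Theoretical Studies.** A single BS is a set of identical machines. Online deadline scheduling with extra resources in that setting was studied in [2]–[5]. For jobs with fixed slack, earliest-deadline-first needs only a constant factor more machines [3], [4]. These results do not allow coverage constraints. On unrelated machines, even with known sizes, maximum weighted flow time has no constant competitive ratio at constant speed [6].

Two works on unknown sizes are closest to ours. Shmoys, Wein and Williamson [7] minimize makespan, which corresponds to one common deadline. They obtain the ratio $\Theta(\log m)$ on $m$ related machines, and $O(\log n)$ for $n$ jobs on unrelated machines. We allow a separate window for every flow, with any number of time scales. Jäger, Lindermayr and Zondervan [8] obtain a constant ratio for total weighted flow time under $D$ packing constraints at speed $O(\log D)$. Their objective is a sum over jobs, and it does not guarantee individual deadlines. We know of no earlier bound for SND or SRD that is polylogarithmic in $J$ and independent of the traffic.

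**Prices and Sampling.** Exponential prices are standard in online load balancing [9], and priorities that grow exponentially with waiting time appear in the exponential rule [10]. Our comparison of payments with an offline schedule is a form of dual fitting [8], [11]. Our adversary shrinks a set of surviving BSes, as in [12].

Section V uses samples of doubling size [13], exponential prices on random inputs [14], and online-to-batch averaging [15]. Allocation from few samples is studied in [16], [17]. In those allocation problems, a request reveals its consumption before it is assigned. Here, a size can be learned only by spending capacity and time on the flow.

## III. Scheduling with No Drops (SND) Problem

In this section, we design a deterministic scheduler in which flows bid for channels. A flow opens with a low bid and doubles it whenever it has waited long enough. The main challenge is that windows may be nested to any depth, so no fixed range of bids is available. We let each flow open relative to the flows with longer windows, and we show that only logarithmically many doublings follow.

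**Parameters.** Let $K$ be the least positive integer with $2^K\ge(160JK/\varepsilon)^2$, so that $K=O(\log(J/\varepsilon))$. Set
$$\eta=\frac{\varepsilon}{4K},\qquad \Lambda=\frac{48J}{\eta},\qquad \sigma=\Big\lceil\frac{96}{\eta}\Big\rceil .$$
For each flow $i$, let $A_i=\max_j\alpha_{ij}k_j$ and $w_{ij}=\alpha_{ij}k_j/A_i\in[0,1]$.

**Bid-Doubling (BD) Algorithm.** For flow $i$, consider the frames whose length is the power of two in $[|W_i|,2|W_i|)$. At most two of them meet $W_i$. For each such frame $D$, the pair $(i,D)$ is a *bidder*. It is *active* during $W_i\cap D$ for as long as $i$ is unfinished.

1. *Opening.* When $(i,D)$ becomes active, it bids $M/\Lambda$. Here $M$ is the maximum of 1 and all bids made so far by bidders, active or not, whose frames properly contain $D$. Simultaneous updates are handled from longer frames to shorter ones.
2. *Doubling.* A bidder's *clock* runs while it is active and not being served. Each time the clock accumulates a further $\eta|D|$, the bid doubles. The set of times so accumulated is the *quantum* of that doubling.
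3. *Matching.* A bidder of flow $i$ with bid $v$ has priority $vw_{ij}$ at a covering BS $j$. After every change, scan the pairs of active bidders and covering BSes in decreasing order of priority. Match a pair if the bidder is unmatched and one of the $\sigma k_j$ channels of the BS is free.

**Proof of Correctness.** Let $Q_j(t)$ be the smallest priority served at $j$ at time $t$ if all its channels are busy, and 0 otherwise. The matching rule has the following property.

> $(*)$ If an active bidder of flow $i$ with bid $v$ is not served at any BS $j'$ with $w_{ij'}\ge w_{ij}$, then $Q_j\ge vw_{ij}$.

Indeed, the bidder was unmatched when its pair with $j$ was scanned, so $j$ was already full.

*Lemma 1:* Each flow $i$ has a set $G_i$ of BSes, including one with $w_{ij}=1$, such that:

(a) The reference schedule sends at least $s_i/2$ bits of $i$ through $G_i$.

(b) If a bidder of $i$ doubles its bid to $v$, then for each $j\in G_i$ we have $Q_j\ge vw_{ij}/2$ on at least half of the quantum.

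PROOF: Take all covering BSes and apply $(*)$. ∎

We have stated Lemma 1 with room to spare, so that it also applies in Theorem 2. The next lemma bounds the congestion within a frame, whatever happens at shorter time scales.

*Lemma 2:* Fix a frame $D$. Let $P$ be the maximum of 1 and all bids made, up to and including the start of $D$, by bidders whose frames properly contain $D$. Then
$$\Phi:=\int_D\sum_jQ_j(t)\,dt\le4JP|D| .$$

PROOF: Consider the bidders whose frames meet $D$ and that open before $D$ ends. For such a bidder $b$, let $D_b$ be its frame and $v_b$ its last bid up to the end of $D$. Call $b$ *certified* if $v_b$ came from a doubling whose quantum lies entirely in $D$. With empty maxima equal to 0, define
$$V(t)=\max\{v_b:\ b\text{ certified},\ t\in D_b\},$$
$$q_j(t)=\max\{v_bw_{ij}:\ b=(i,D_b)\text{ certified},\ j\in G_i,\ t\in3D_b\}.$$
Since $G_i$ contains a BS with $w_{ij}=1$, we have $V\le\sum_jq_j$.

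*Certified bids.* Fix $j$ and $\lambda>0$, and let $E=\{t\in D:Q_j(t)>\lambda/2\}$. By Lemma 1(b), the set $\{q_j>\lambda\}$ is a union of intervals $3D_b$ with $|E\cap D_b|\ge\eta|D_b|/2$. The maximal frames among these are disjoint, and their triples cover the union. Hence $|\{q_j>\lambda\}|\le6|E|/\eta$. Integrating over $\lambda$ and summing over $j$ gives
$$\sum_j\int_{\mathbb R} q_j\le12\Phi/\eta. \tag{1}$$

*Uncertified bids.* We claim that every uncertified bidder $b$ satisfies
$$v_b\le\max\{2P,\ V(t)/\Lambda\}\quad\text{for all }t\in D\cap D_b. \tag{2}$$
We use induction from longer frames to shorter ones. Suppose $b$ opened before $D$ began. Then its bid was at most $P$ at the start of $D$. It has doubled at most once since, because a second doubling would certify it. So $v_b\le 2P$.

Otherwise $b$ opened within $D$, and so it has not doubled. Then either $v_b=1/\Lambda$, or $v_b\le v_h/\Lambda$ for a bidder $h$ with $D_h\supsetneq D_b$. If $h$ is certified, then $v_h\le V(t)$. If not, (2) holds for $h$ by induction. This proves (2).

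*Payments.* During $D$, charge a bidder of flow $i$ with current bid $v$ the amount $v/A_i$ per bit. On a channel of $j$, it pays $vw_{ij}/k_j$ per unit time. Thus BS $j$ collects at least $\sigma Q_j(t)$ per unit time, and the total payment is at least $\sigma\Phi$.

Bidders with bids at most $v$ together pay each BS at most $\sigma v$ per unit time. By (1) and (2), the uncertified bidders therefore pay at most
$$2\sigma JP|D|+\frac{\sigma J}{\Lambda}\cdot\frac{12\Phi}{\eta}=2\sigma JP|D|+\frac{\sigma\Phi}{4}.$$

Now let $b$ be the certified bidder of flow $i$ with the largest $v_b$, if there is one. We have $W_i\subset3D_b$. By Lemma 1(a), the certified bidders of $i$ pay at most
$$\frac{v_bs_i}{A_i}\le2\int_{W_i}\sum_{j\in G_i}v_bw_{ij}\frac{y_{ij}(t)}{k_j}\,dt\le2\int\sum_jq_j(t)\frac{y_{ij}(t)}{k_j}\,dt .$$
Summed over $i$, this is at most $2\sum_j\int q_j\le24\Phi/\eta\le\sigma\Phi/4$.

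Altogether, $\sigma\Phi\le2\sigma JP|D|+\sigma\Phi/2$. Only finitely many bids are made, so $\Phi$ is finite, and the lemma follows. ∎

*Theorem 1:* The BD algorithm has capacity factor $O(\varepsilon^{-1}\log(J/\varepsilon))$, and it drops no flow of any completely-servable instance with slack $\varepsilon$.

PROOF: Consider a bidder $(i,D)$, and let $P$ be as in Lemma 2. Its opening bid is at least $P/\Lambda$. Suppose it doubles its bid to $v$. Lemma 1(b), applied at a BS with $w_{ij}=1$, gives $\Phi\ge v\eta|D|/4$. By Lemma 2, $v\le16JP/\eta$. So if the bidder doubles $d$ times, then
$$2^d\le\frac{16J\Lambda}{\eta}=12288\,(JK/\varepsilon)^2<2^{K-1}.$$
Its clock therefore stays below $K\eta|D|$.

A flow has at most two bidders, each with $|D|<2|W_i|$. Hence it waits for less than $4K\eta|W_i|=\varepsilon|W_i|$ in total. If it were unfinished at its deadline, it would have received more than $(1-\varepsilon)|W_i|\alpha_i\ge s_i$ bits, which is a contradiction. ∎

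**Using Faster Machines Instead of More Channels.** The case $k_j=1$ is the classical model of unrelated machines. If these machines are made faster, no slack assumption is needed.

*Theorem 2:* On $J$ unrelated machines with preemption and migration, a deterministic size-oblivious scheduler with speed $O(\log J)$ meets all deadlines of every instance that is feasible at speed 1.

PROOF: Use the parameters for $\varepsilon=1/2$. Give each machine one channel, with rates $\sigma\alpha_{ij}$. Run BD, except that a clock now runs whenever its bidder is active.

To verify Lemma 1, let $G_i=\{j:\alpha_{ij}\ge s_i/(2|W_i|)\}$. By feasibility, $G_i$ contains the fastest machine for $i$. The reference schedule sends at most $s_i/2$ bits through machines outside $G_i$, which gives (a). For $j\in G_i$, the flow spends at most
$$\frac{s_i}{\sigma\alpha_{ij}}\le\frac{2|W_i|}{\sigma}\le\frac{\eta|D|}{2}$$
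time on machines at least as fast as $j$. So $(*)$ gives (b).

A machine serving a bid $v$ collects $\sigma vw_{ij}$ per unit time, so the payment bounds in Lemma 2 are unchanged. As in Theorem 1, the clocks of a flow total less than $|W_i|/2$. They run until the flow finishes, so it finishes in time. ∎

## IV. Lower Bounds on Capacity

In this section, we show that the logarithmic factor is necessary, and we derive a lower bound for SRD from the same construction. All flows arrive together, so a scheduler that knew the sizes would need no extra capacity. Each flow is covered by two BSes. Coverage regions shaped as thin strips in general position realize all such pairs.

*Theorem 3:* The following hold even for unit rates, a common window, and two covering BSes per flow.

(a) For every uniform capacity $k$, a scheduler for SND needs capacity factor greater than $(\ln J)/(5\varepsilon)$.

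(b) For unit capacities and fixed $\varepsilon$, a scheduler for SRD needs capacity factor $\Omega(\min\{\log J,\log\log(1/\beta)\})$.

PROOF: Use $n$ of the BSes, where $2\le n\le J$. Consider a deterministic scheduler with factor $\sigma\le(\ln n)/(5\varepsilon)$. Set
$$\delta=\frac{\min\{\varepsilon,1-\varepsilon\}}{10},\qquad N=\lceil k/\delta\rceil,\qquad \nu=\frac{k}{2nN}\le\delta .$$
Let $\mu$ be the largest multiple of $\nu$ that is at most $1-\varepsilon$. For each pair of BSes, release $N$ flows with window $[0,1)$ that are covered by exactly this pair. Their sizes will be multiples of $\nu$, at most $\mu$.

*The adversary.* Initially all $n$ BSes are *alive*. A pair is *open* if both of its BSes are alive. A flow of an open pair finishes only on receiving $\mu$ bits.

When the total service received by the open pairs containing a BS reaches $k/2$, the adversary kills that BS. Ties are handled one BS at a time, with totals recomputed. Each unfinished flow of the pairs that this closes is given, as its size, the least multiple of $\nu$ exceeding its service so far.

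*Survival.* Let $n(t)$ be the number of alive BSes, and let $X(t)$ be the total service received by the currently open pairs. Each open pair has two alive ends, so $X(t)\le n(t)k/4$. Therefore $\Psi(t)=n(t)k/2-X(t)$ lies between $n(t)k/4$ and $n(t)k/2$.

Killing a BS leaves $\Psi$ unchanged. Only alive BSes can serve open pairs, so $\Psi$ decreases at rate at most $\sigma k\,n(t)\le4\sigma\Psi(t)$. Hence
$$n(t)\ge n\,e^{-4\sigma t}. \tag{3}$$

Let $t^*=\varepsilon+2\delta$. Then $t^*<1$ and $t^*\le1.2\varepsilon$, so (3) gives $n(t^*)>1$. Thus some pair $\{u,v\}$ is open at time $t^*$. One of its flows has received at most $k/(2N)\le\delta/2$ bits. Give this flow the size $\mu$, and close all open pairs as above for the remaining flows. The chosen flow still needs more than $1-\varepsilon-2\delta=1-t^*$ bits, so it is dropped.

*Feasibility.* Assign to each killed BS the pairs that closed when it died. Assign the chosen flow to $u$. Assign every other flow of a pair that was open at $t^*$ to an end different from $u$.

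BS $u$ receives one flow. Every other BS receives at most $k/2+nN\nu=k$ bits, in flows of size less than 1. Filling its $k$ channels one after another, with wrap-around [18], serves these flows in $[0,1)$. So the instance is completely-servable and has slack $\varepsilon$. The sizes agree with everything the scheduler observed, so it also fails when this instance is fixed in advance.

*Randomized schedulers.* The construction has $F\le n^2N$ flows and produces one of at most $\nu^{-F}$ instances. A randomized scheduler is a distribution over deterministic ones. So on some fixed instance, it drops some fixed flow with probability at least $\nu^F/F>0$. Taking $n=J$ proves (a).

For $k=1$, this probability is at least $\exp(-Cn^3)$, where $C$ depends only on $\varepsilon$. For (b), take the largest $n\le J$ with $\exp(-Cn^3)>\beta$. If there is no such $n\ge2$, the trivial bound $\sigma\ge1$ suffices. ∎

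Inequality (3) also holds for single channels of speed $\sigma$. Running the adversary until time 1 then shows that speed below $(\ln J)/4$ is insufficient. Thus Theorem 2 is tight, in agreement with the lower bound of [7].

## V. Scheduling with Rare Drops (SRD) Problem

The adversary of Section IV relies on knowing which flows the scheduler will try. In this section, we design the Sample-and-Price (SP) algorithm, which tries them at random. It groups flows into batches, and learns how to route each batch by serving samples of it. Prices keep the batches with short windows from blocking those with long windows. Throughout, $\varepsilon$ is fixed.

**Parameters.** Set $\delta=\varepsilon/7$ and $\kappa=5/\delta$. Let $L$ be the least power of two that is at least $C\log(J/\beta)$, where $C$ is a large constant depending only on $\varepsilon$. Let $R$ be the least power of two that is at least $(3\log L+2)/\delta$. Set
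$$\tau=L^{-3},\qquad \theta=33\kappa R,\qquad h=\lceil2\log J\rceil .$$
For large $C$ we have $L\ge\max\{8,R,1/\delta,h+1\}$, and hence $\theta\ge320\kappa/\delta$.

### A. Batches and Classes

**Parts and Batches.** For flow $i$, let $\ell_i$ be the power of two in $(\delta|W_i|/2,\ \delta|W_i|]$. At most $2/\delta$ frames of length $\ell_i$ lie inside $W_i$, and they cover at least $(1-2\delta)|W_i|$ of it.

Cut the flow into consecutive *parts* of $(1-5\delta)\ell_i\alpha_i$ bits, one for each of these frames, until its bits run out. There are enough frames, since $(1-2\delta)(1-5\delta)\ge1-\varepsilon$. The *batch* of a frame $D$ consists of the parts assigned to $D$ whose flows have not been abandoned. The scheduler knows the members of the batch at the start of $D$, but not their sizes.

**Loads.** A bit of flow $i$ sent at BS $j$ creates a *load* of $1/(\alpha_{ij}k_j)$ there. Thus load is channel time divided by $k_j$.

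Split every part among the BSes in the proportions in which the reference schedule splits its flow. Let $o(D)$ be the resulting load vector of all parts assigned to $D$. The flows with a part inside $D$ have windows that meet $D$ and are shorter than $2|D|/\delta$. These windows all lie in one interval of length $\kappa|D|$. Hence
$$\sum_{S\subseteq D}o_j(S)\le\kappa|D|\quad\text{for every frame $D$ and BS $j$.} \tag{4}$$

**Classes.** Group the frames into $4\log L$ *classes* according to $\log|D|$ modulo $4\log L$. Each class gets $\lceil\theta/\delta\rceil k_j$ channels of its own at BS $j$. The capacity factor is therefore $O(\log^2L)$.

From now on we consider a single class. In it, each frame is divided into $L^4$ *children*. At its start, each frame $D$ receives a positive price vector $p^D$ with
$$p_j^D\ge\max_{j'}p^D_{j'}/J\quad\text{for all }j. \tag{5}$$
We define these prices in Section V-C.

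### B. Routing One Batch

Fix a frame $D$ and scale time so that $|D|=1$. Write $p=p^D$ and $o=o(D)$. By (4) and (5), for every $j$,
$$o_j\le\kappa,\qquad \langle p,o\rangle\le\kappa J^2p_j. \tag{6}$$

**Heads and Rules.** The *head* of a part of flow $i$ is its first $\tau\alpha_i$ bits, or the whole part if that is smaller. At any covering BS, a head has duration and load at most $\tau$. Add empty heads until their number $N$ is a power of two with $N\ge\max\{L2^h,4\kappa/\tau\}$.

Under a price vector $q$, a head goes to a covering BS that minimizes $q_j/(\alpha_{ij}k_j)$, with ties broken in a fixed way. This choice does not depend on its size. If $X(q)$ is the resulting load vector of all $N$ heads, then
$$\langle q,X(q)\rangle\le\langle q,o\rangle. \tag{7}$$

A *rule* is a list $q_1,\dots,q_m$ of price vectors. It routes each head under an independently and uniformly chosen entry. Its *mean load* is $\bar X=\frac1m\sum_tX(q_t)$.

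**Replay.** Given $m\le N$ independent uniform draws from the heads, together with their sizes, we compute a rule as follows. Set $\gamma=2\kappa/(N\tau)\le1/2$ and $e_1=0$. For $t=1,\dots,m$, let $q_t=p+e_t$, let $x_t$ be the load vector of draw $t$ under $q_t$, and set
$$e_{t+1,j}=(1-\gamma)e_{t,j}+q_{t,j}x_{t,j}/\tau .$$
The replay is only a computation, and uses no channels.

*Lemma 3:* The rule produced by the replay satisfies $\mathbb E\langle p,\bar X\rangle\le2\langle p,o\rangle$. Moreover, for each $j$,
$$\Pr\Big[\frac mN\bar X_j>\frac{8\kappa m}{N}+4\tau L\Big]\le J\sqrt{3\kappa/\tau}\;2^{-L}.$$

PROOF: Let $Z=\sum_t\langle q_t,x_t\rangle$. Summing the update over $t$ and $j$ gives
$$Z=\tau\|e_{m+1}\|_1+\frac{2\kappa}{N}\sum_{t=1}^m\|e_t\|_1. \tag{8}$$
Given the earlier draws, $x_t$ has mean $X(q_t)/N$. By (6), (7) and (8),
$$\mathbb EZ\le\frac mN\langle p,o\rangle+\frac\kappa N\,\mathbb E\sum_t\|e_t\|_1\le\frac mN\langle p,o\rangle+\frac12\mathbb EZ .$$
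So $\mathbb EZ\le2(m/N)\langle p,o\rangle$. Since $q_t\ge p$, we have $\mathbb E\langle p,\bar X\rangle\le(N/m)\mathbb EZ$. This proves the first claim.

For the second claim, put $q_{m+1}=p+e_{m+1}$ and $Y=\sum_tx_{t,j}$. Since $x_{t,j}\le\tau$ and $\gamma\le1/2$, the update gives
$$q_{t+1,j}\ge q_{t,j}(1-\gamma)(1+x_{t,j}/\tau)\ge q_{t,j}\,2^{x_{t,j}/\tau-2\gamma}.$$
By (6), (8) and the bound on $\mathbb EZ$, we have $\mathbb E\,q_{m+1,j}/p_j\le3\kappa J^2/\tau$. Hence
$$\mathbb E\,2^{Y/\tau}\le2^{2\gamma m}\cdot3\kappa J^2/\tau .$$

The conditional means of the terms of $Y$ sum to $\bar Y=(m/N)\bar X_j$. Any random variable $\xi\in[0,1]$ satisfies $\mathbb E2^{-\xi}\le1-\mathbb E\xi/2\le2^{-\mathbb E\xi/2}$. Applying this one draw at a time gives $\mathbb E\,2^{(\bar Y/2-Y)/\tau}\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,2^{\bar Y/(4\tau)}\le\big(\mathbb E\,2^{Y/\tau}\big)^{1/2}\le2^{\gamma m}J\sqrt{3\kappa/\tau}.$$
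Since $4\tau\gamma m=8\kappa m/N$, Markov's inequality completes the proof. ∎

**Rounding.** We use the following theorem of Shmoys and Tardos [19]. Consider a fractional assignment of jobs to unrelated machines with assignment costs. It can be rounded to an integral assignment of no greater cost, in which the load of each machine grows by at most the largest load of a single job fractionally assigned to it.

**Batch Procedure.** Divide $D$ into $R$ equal *rounds*, and divide the first round into $L$ equal *stages*. A *task* is a set of pieces of flows, each assigned to one BS, that is to be sent within one stage or round.

1. *Round 1.* In stage $r=0,\dots,h$, make $m_r=2^{r-h}N/L$ fresh independent uniform draws from the heads, and send the drawn heads. Stage 0 uses the rule whose only entry is $p$. Stage $r\ge1$ uses the rule obtained by replaying the draws of stage $r-1$, whose sizes are now known. A head drawn repeatedly is sent only once.
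2. *Round 2.* Send all remaining heads, using the rule obtained by replaying the draws of stage $h$.
3. *Rounds $3,\dots,R$.* An unfinished part of flow $i$ that has received $b$ bits gets a piece of *nominal size* $\min\{b,(1-4\delta)\alpha_i/R\}$. Using nominal sizes, find the fractional assignment of least cost under $p$ with load at most $\kappa$ at every BS, and round it. A piece stops early if its part ends.

If a task is not finished within its stage or round, the batch stops and its unfinished flows are abandoned. Each BS serves the pieces assigned to it with priority to shorter frames, and leaves no channel idle while a piece waits.

The *ideal run* of a batch is the run in which all tasks finish in time. In it, we count the load of every draw, even a repeated one, and of every head in round 2. The ideal run depends only on $p$, the batch, and the batch's own random choices. The actual run makes the same assignments until it stops, so its loads are no larger.

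*Lemma 4:* The ideal run has the following properties.

(a) It completes every part. In a task with interval $T$, every piece lasts at most $(1-4\delta)|T|$.

(b) Its total load vector $x$ satisfies $\mathbb E\langle p,x\rangle\le5\langle p,o\rangle$.

(c) Except with probability $O(J^2L^32^{-L})$, each task with interval $T$ puts load at most $\theta|T|$ on every BS.

PROOF: A nominal size never exceeds the true size of its part. Hence the reference proportions give a feasible fractional assignment in step 3, and the procedure is well defined.

(a) Nominal sizes reach their cap after at most $3\log L$ rounds of step 3. At least $(1-\delta)R$ rounds then remain. They offer at least $(1-\delta)(1-4\delta)\alpha_i\ge(1-5\delta)\alpha_i$ bits, which completes the part. The duration bound holds in step 3 because of the cap. It holds for heads because $\tau\le(1-4\delta)/(RL)$.

(b) By (7) and Lemma 3, every rule used has $\mathbb E\langle p,\bar X\rangle\le2\langle p,o\rangle$. Since $\sum_rm_r/N\le2/L$, round 1 has expected cost at most $\langle p,o\rangle$. Round 2 has expected cost at most $2\langle p,o\rangle$.

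In step 3, all pieces of a part except the last are sent in full. So the nominal sizes of a part sum to at most twice its size. Comparing each round with the reference proportions bounds the total cost of step 3 by $2\langle p,o\rangle$.

(c) Exclude the events of Lemma 3 for all $h+1$ replays and all BSes. Given its rule, a task then has the following expected load on a BS.

- In stage 0, it is at most $(m_0/N)\kappa J^2\le\kappa/L$, by (6) and (7).
- In stage $r\ge1$, it is at most $2(8\kappa m_{r-1}/N+4\tau L)\le16\kappa/L$.
- In round 2, it is at most $L(8\kappa/L+4\tau L)\le12\kappa$.

Given the rule, the load $Y$ is a sum of independent terms in $[0,\tau]$. Thus $\mathbb E\,2^{Y/\tau}\le2^{2\mathbb EY/\tau}$, and $Y\le2\mathbb EY+\tau L$ except with probability $2^{-L}$. This gives load at most $33\kappa/L$ in a stage and at most $33\kappa$ in round 2. Both quantities equal $\theta|T|$.

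In step 3, the load is always at most $\kappa+1\le\theta|T|$. A union bound completes the proof. ∎

### C. Prices and Performance

It remains to ensure that shorter frames leave enough room for each task. Let $x(S)$ be the actual load vector of the batch of frame $S$. Call $S$ *heavy* for BS $j$ if
$$\sum_{S'\subseteq S}x_j(S')\ge\theta|S|,$$
where the sum is over the frames of the class. Otherwise call $S$ *light* for $j$.

**Price Updates.** Each frame $D$ keeps a counter $z_j$ for each BS, initially 0. After a child that is heavy for $j$, the counter increases by 1. After a light child, it becomes $\max\{0,z_j-\delta\}$.

A child $S$ that begins with counter values $z_j(S)$ gets the prices
$$p^S_j=\max\Big\{\tilde p^S_j,\ \max_{j'}\tilde p^S_{j'}/J\Big\},\qquad\text{where }\ \tilde p_j^S=p_j^D\,2^{z_j(S)} .$$
Frames that begin at time 0 have all prices equal to 1. This defines all prices from past events and ensures (5). Prices never decrease from a frame to its descendants.

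*Lemma 5:* For any frame $D$, the probability that one of its counters ever exceeds $L$ is at most $J^2L^42^{-L}$.

PROOF: Condition on the history before $D$. Define
$$U=\sum_{S\subseteq D}\langle p^S,x(S)\rangle,\qquad \pi_j(t)=\max\{p_j^S:t\in S\subseteq D\}.$$
Prices stop changing below the shortest frame that holds a part, so these quantities are bounded. We bound $\mathbb EU$ in terms of $\pi$, and then $\pi$ in terms of $U$.

*Bounding $\mathbb EU$.* Apply (4) to the maximal frames $S\subseteq D$ with $p_j^S>\lambda$, and integrate over $\lambda$. This gives $\sum_{S\subseteq D}p^S_jo_j(S)\le\kappa\int_D\pi_j$. By Lemma 4(b), applied at the start of each frame,
$$\mathbb EU\le5\kappa\,\mathbb E\sum_j\int_D\pi_j. \tag{9}$$

*Bounding $\pi$.* Let $u_j(t)$ be the largest $\tilde p^S_j$ over frames $S\subsetneq D$ with $t\in S$ and $z_j(S)>0$, or 0 if there is none. Induction down the frames containing $t$, using (5), gives
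$$\pi_j(t)\le\max\Big\{p_j^D,\ u_j(t),\ \max_{j'}u_{j'}(t)/J\Big\}.$$
Hence $\sum_j\pi_j\le\|p^D\|_1+2\sum_ju_j$.

Fix $j$ and $\lambda>0$. Let $E_\lambda$ be the union of the frames $S\subsetneq D$ that are heavy for $j$ and have $p_j^S>\lambda/2$. The maximal such frames are disjoint, and their descendants have prices at least as high. Therefore
$$\theta|E_\lambda|\le\sum_{S\subseteq D:\ p_j^S>\lambda/2}x_j(S). \tag{10}$$

Suppose $u_j(t)>\lambda$. Then $t$ lies in the $b$-th child $S_b$ of some frame $D'\subseteq D$, with
$$z_j(S_b)>\zeta:=\max\{0,\log(\lambda/p_j^{D'})\}.$$
Let $S_a$ be the last earlier child of $D'$ with $z_j(S_a)\le\zeta$. It exists because the counter starts at 0. The children $S_a,\dots,S_b$ all have counter values above $\zeta-1$, and hence prices above $\lambda/2$.

From $S_a$ to $S_b$ the counter rises overall and is never truncated at 0. So at least a $\delta/(1+\delta)$ fraction of $S_a,\dots,S_{b-1}$ are heavy. It follows that $E_\lambda$ fills at least a $\delta/4$ fraction of the interval $S_a\cup\dots\cup S_b$, which contains $t$.

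A finite family of intervals has a subfamily with the same union that covers each point at most twice. Thus $|\{u_j>\lambda\}|\le8|E_\lambda|/\delta$. Integrating over $\lambda$ and using (10) gives $\sum_j\int_Du_j\le16U/(\delta\theta)$. Hence
$$\sum_j\int_D\pi_j\le\|p^D\|_1|D|+\frac{32U}{\delta\theta}. \tag{11}$$

*Combining the bounds.* Since $\theta\ge320\kappa/\delta$, inequalities (9) and (11) give $\mathbb EU\le10\kappa\|p^D\|_1|D|$.

If a counter $z_j$ of $D$ exceeds $L$, then some child that is heavy for $j$ began with $z_j>L-1$. By (5), this forces
$$U\ge\frac{\theta|D|}{L^4}\cdot2^{L-1}\cdot\frac{\|p^D\|_1}{J^2}.$$
The lemma follows from Markov's inequality and $\theta\ge20\kappa$. ∎

*Theorem 4:* Fix $\varepsilon\in(0,1)$, and let $\beta\in(0,1/2]$. The SP algorithm has capacity factor $O((\log\log(J/\beta))^2)$. On every fixed completely-servable instance with slack $\varepsilon$, it drops each flow with probability at most $\beta$.

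PROOF: The capacity factor is $O(\log^2L)$ by Section V-A.

Consider a frame $D$. Suppose that the load bounds of Lemma 4(c) hold for its batch, and that its counters never exceed $L$. By Lemmas 4 and 5, this fails with probability $O(J^2L^42^{-L})$. We show that every task of the batch then finishes in time.

Consider a task with interval $T$, and one of its pieces, assigned to BS $j$. The interval consists of $n_T\ge L^4/(RL)\ge L^2$ children of $D$. If $H$ of them are heavy for $j$, the counter rises by at least $H-\delta n_T$ during $T$. So $H\le L+\delta n_T\le2\delta n_T$, and the heavy children occupy at most $2\delta|T|$ time.

In a light child, the piece waits only when all $\lceil\theta/\delta\rceil k_j$ channels serve shorter frames or its own task. Over the light children of $T$, each of these two sources uses at most $\theta k_j|T|$ channel time. So the piece waits there for at most $2\delta|T|$.

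In total the piece waits for at most $4\delta|T|$, and by Lemma 4(a) it finishes within $T$. Hence the batch completes all its parts.

A flow belongs to at most $2/\delta$ batches, whose frames are fixed by the instance. Its probability of being dropped is therefore $O(J^2L^42^{-L})$. This is at most $\beta$ when $C$ is large enough. ∎

## VI. Conclusions

In this paper, we have addressed the unknown-size problem of [1] for stationary flows with constant rates and fixed slack. On completely-servable traffic, meeting every deadline costs a capacity factor of $\Theta(\log J)$. If each flow may be dropped with probability inverse polynomial in $J$, a factor of $O((\log\log J)^2)$ suffices.

Our bounds for rare drops differ by a square, and we have not closed this gap. The results are worst-case guarantees with large constants, and we have not evaluated the algorithms on traces. Mobility and time-varying rates remain outside our analysis.
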